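# Limits of performance-based regularization in mean-CVaR portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance-based regularization (PBR) scores a portfolio by a function of its in-sample returns. El Karoui, Lim and Vahn (2011) asked whether some penalty function is optimal. We study this question for $n$ iid returns on $p$ assets from a normal scale mixture whose volatility has finite moments of order $\pm2$, with $p\to\infty$ and $p\log n=o(n)$. Penalties need not be convex, separable or symmetric. Suppose a family of penalized objectives has, in expectation, at most $e^{\kappa p}$ regular stationary points near the target portfolio. We show that any such point whose mean return converges to the target has relative excess variance at least $(Ve^{-2\kappa}-o_P(1))p/n$, for an explicit constant $V$. If the point is selected equivariantly, the constant rises to $V_0+(V-V_0)e^{-2\kappa}$. Here $V_0$ is the constant of weighted least squares with known volatilities, and $V>V_0$ unless returns are Gaussian. Both bounds are sharp for every $\kappa$ when the volatility is bounded away from zero and infinity.

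## 1 Introduction

Solutions of the empirical mean-CVaR problem are sensitive to estimation error. El Karoui, Lim and Vahn (2011) addressed this with performance-based regularization [see also Ban, El Karoui and Lim (2018)]. Their nonparametric method penalizes the sample variances of the mean and CVaR estimators. Their parametric method, intended for elliptical returns, substitutes the empirical Markowitz problem. Both see a portfolio only through its *track record*, the vector of its $n$ in-sample returns. In Sec. 3.1 of that paper, the authors leave open whether there are optimal penalty functions.

Several partial answers are available. Lam (2021) shows that, in fixed dimension and under smoothness and nondegeneracy conditions, a vanishing penalty cannot improve on empirical optimization to first order. Under elliptical returns, however, many criteria share the same population solution, so the penalty need not vanish. The closest work to ours is Zhou and Yuan (2026), who find the most efficient spectral risk measure for normal scale mixtures in fixed dimension and learn it from the data. In regression, the best convex separable loss is known [Bean et al. (2013), Feng et al. (2024)], as are barriers for convex penalties on the coefficients [Celentano and Montanari (2022)]. These optimality results concern convex criteria of a prescribed form. They do not limit what can be gained from a non-convex penalty, from one that couples the observations, or from a search over many penalties.

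In this paper, we bound all three gains by one quantity, the expected number of stationary points on offer. Subexponentially many points cannot beat a constant $V$, and $e^{\kappa p}$ points reduce it by at most the factor $e^{-2\kappa}$. The constant $V$ reflects a specific loss of information. The cross-section of returns reveals each period's volatility, whereas a track record contains only one number per period.

The proof uses the Kac–Rice formula, which Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025) apply to count the critical points of a given empirical risk. We never evaluate this count. We bound the *fraction* of it that can lie near the efficient frontier, uniformly over all criteria. The factor $e^{-2\kappa}$ is the Gaussian distortion-rate function, and our matching examples use the random coding argument of Shannon (1959).

The setting is described in Sec. 2 and the results are stated in Sec. 3. We prove the lower bounds in Sec. 4 and evaluate them for three return models in Sec. 5.

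## 2 Mean-CVaR portfolio optimization

**Notations.** We write $|\cdot|$ for the Euclidean norm and $1_n$ for the vector of ones. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. For matrices, $\|\cdot\|$ is the operator norm. Positive constants $c,C$ may change between lines, but do not depend on $n$ or, in the lower bounds, on the criterion.

### 2.1 Setup

The investor observes $\mathsf X=[X_1,\dots,X_n]\in\mathbb R^{p\times n}$ with iid columns
$$X_i=\mu+\lambda_i\Sigma^{1/2}Z_i,\qquad Z_i\sim\mathcal N(0,I_p).$$
The volatility $\lambda_i>0$ is independent of $Z_i$, $\Sigma$ is positive definite, and $\mu$ is not a multiple of $1_p$. Portfolios satisfy $w^\top1_p=1$. The least variance at mean return $m$ has the form
$$\sigma^2(m)=\sigma_0^2+(m-m_0)^2/b^2,\qquad b>0.$$
We fix a target return $R$, put $\sigma=\sigma(R)$ and $s=\sigma'(R)$, and assume throughout:

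*Assumption 1.* The law of $\lambda$ is fixed, $\mathbb E\lambda^2=1$, and $K_0:=\mathbb E\lambda^{-2}<\infty$.

*Assumption 2.* $p\to\infty$, $p\log n=o(n)$, and $(m_0,\sigma_0,b)$ is fixed.

In this model the CVaR at level $\beta$ is $-w^\top\mu+c_\beta\sqrt{w^\top\Sigma w}$ for a constant $c_\beta>0$. Define
$$\Delta(w)=1-\frac{\sigma^2(w^\top\mu)}{w^\top\Sigma w},\qquad L(w)=\frac np\,\Delta(w).$$
The CVaR of $w$ exceeds the least CVaR available at the same true mean by
$$c_\beta\,\sigma(w^\top\mu)\big[(1-\Delta(w))^{-1/2}-1\big].$$
Near the target this is asymptotic to $c_\beta\sigma L(w)p/(2n)$. Thus the *loss* $L$ measures the distance to the population efficient frontier.

### 2.2 Criteria and their complexity

The track record of $w$ is $r=\mathsf X^\top w$.

**Definition 1 (Criterion, candidate).** A *criterion* is a non-random function $\Phi$ on $\mathbb R^n$ of one of two kinds.

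- A *smooth* criterion is any $C^2$ function. Its *candidates* are its regular stationary points. These are the stationary points of $w\mapsto\Phi(\mathsf X^\top w)$ on $\{w^\top1_p=1\}$ at which the Hessian on that hyperplane is nonsingular and $\nabla\Phi(\mathsf X^\top w)\ne0$.
- A *convex* criterion is a proper closed convex function, possibly taking the value $+\infty$. Its candidate is the minimizing portfolio, when that is unique.

Some regularity is necessary, since every portfolio minimizes a constant. The empirical mean-CVaR and Markowitz problems are convex criteria. So is the convex formulation of nonparametric PBR at fixed penalty levels. In each case $\Phi$ includes the constraint on the sample mean. Norm constraints on $w$ are not functions of the track record and are not covered.

**Definition 2 (Menu, complexity).** A *menu* is a finite list of criteria. It may depend on $n$ and on the true distribution. Fix any $\eta\in(0,1/2)$ and let
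$$\mathcal W=\{w:|w^\top\mu-R|<\eta,\ \Delta(w)<\eta\}.$$
The *complexity* $N_n$ of the menu is the number of its convex criteria, plus the sum over its smooth criteria of the expected number of candidates in $\mathcal W$.

**Definition 3 (Equivariance).** A portfolio $\hat w$ is *equivariant* if $\mathsf X^\top\hat w$ is a measurable function of the affine space $\mathcal A=\{\mathsf X^\top w:w^\top1_p=1\}$ and of $\lambda_1,\dots,\lambda_n$.

Such a rule is unaffected when the assets are repackaged into $p$ funds spanning the same portfolios. The unique global minimizer of a criterion is an example. Allowing the rule to see the volatilities only strengthens the lower bound.

## 3 Limits of performance-based regularization

Let $\varepsilon=\lambda Z$, where $Z\sim\mathcal N(0,1)$ is independent of $\lambda$. Define
$$\tau(e)=\mathbb E[\lambda^2\mid\varepsilon=e],\qquad J=\mathbb E\frac{\varepsilon^2}{\tau(\varepsilon)},\qquad K=\mathbb E\frac1{\tau(\varepsilon)},$$
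$$V=\frac1J+\frac{s^2}K,\qquad V_0=1+\frac{s^2}{K_0}.$$
By Jensen's inequality, $1/\tau(\varepsilon)\le\mathbb E[\lambda^{-2}\mid\varepsilon]$. Hence $J\le1$ and $K\le K_0$, and $V>V_0$ unless $\lambda$ is constant. As shown in Appendix D, $V_0$ is the limiting loss of the portfolio that minimizes
$$\sum_{i=1}^n\lambda_i^{-2}(r_i-R-\sigma s/K_0)^2.\tag{WLS}$$

**Theorem 1.** *Consider menus with $N_n\le e^{\kappa p+o(p)}$, where $0\le\kappa<\infty$. Suppose $\hat w_n$ is a candidate with probability tending to one, and $\hat w_n^\top\mu\overset P\to R$. Then, however $\hat w_n$ is selected,*
$$L(\hat w_n)\ge Ve^{-2\kappa}-o_P(1).$$

**Theorem 2.** *If in addition $\hat w_n$ is equivariant, then*
$$L(\hat w_n)\ge V_0+(V-V_0)e^{-2\kappa}-o_P(1).$$

**Theorem 3.** *Suppose $\lambda$ is bounded away from $0$ and $\infty$, and let $\kappa\ge0$, $\delta>0$. For each of Theorems 1 and 2, there are $\eta>0$, menus and selections that satisfy its hypotheses and whose loss is at most the stated constant plus $\delta$, with probability tending to one. For $\kappa=0$, a local minimizer of a single smooth criterion suffices.*

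Theorems 1 and 2 are proved in Sec. 4, and Theorem 3 in Appendix E.

**Remark 1 – The optimal penalty.**
The criterion for $\kappa=0$ is a penalty on the sample mean plus a multiple of $\sum_i\varrho((r_i-R)/\sigma)$, where $\varrho'$ approximates
$$\psi_*(e)=\frac{e/J-s/K}{\tau(e)}.$$
Each period is thus weighted by the inverse of the squared volatility that its own return predicts. The function $\tau$ is the Stein kernel of $\varepsilon$, and $J$ is the Fisher information of the zero-bias transform of $\varepsilon$ [Goldstein and Reinert (1997)].

**Remark 2 – Tuning.**
Choosing the PBR penalty levels from a fixed grid of $e^{o(p)}$ values cannot beat $V$, whether the choice is made by cross-validation or by an oracle. For non-Gaussian returns, no equivariant method of complexity $e^{O(p)}$ reaches $V_0$.

**Remark 3 – Scope of sharpness.**
For $\kappa>0$ our examples are menus of many criteria. The selection uses the true parameters for Theorem 1, and the volatilities for Theorem 2. We do not claim that the global minimizer of a single criterion attains the bounds.

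## 4 Theory

### 4.1 Preliminaries

An affine change of returns gives $m_0=0$ and $\sigma_0=1$ without changing $b$, $s$ or $\Delta$. Put $q=p-1$ and $d=p-2$. Write a portfolio as the minimum-variance portfolio plus a combination of $q$ uncorrelated zero-cost portfolios of unit variance. These can be chosen so that the first has mean $b$ and the others have mean zero. With coefficients $x=(x_1,v)\in\mathbb R\times\mathbb R^d$, the track record is
$$r(x)=\Lambda y+Dx,\qquad D=b1_ne_1^\top+\Lambda G,\qquad\Lambda=\operatorname{diag}(\lambda_i).$$
Here $y\in\mathbb R^n$ and $G=[g_1,G_v]\in\mathbb R^{n\times q}$ have iid standard normal entries, independent of $\Lambda$. Define
$$\rho^2=1+|x|^2,\quad\rho_1^2=1+x_1^2,\quad u=\frac v\rho,\quad\xi=\frac{\Lambda^{-1}(r-bx_11_n)}\rho,\quad\xi^\circ=\frac\rho{\rho_1}\xi.$$
Then $\Delta=|u|^2$ and $\xi=\sqrt{1-|u|^2}\,\xi^\circ$. The target is $x^*=(R/b,0)$, and $x_1^*/\sigma=bs$.

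The plan is to show that, under the measure counting candidates, $u$ behaves like the error of the optimal penalty plus independent isotropic noise. The first term is common to all candidates. Only an exponentially small fraction of noise vectors point in a direction that cancels much of it.

### 4.2 The intensity of candidates

Fix a smooth criterion. Let $\mathcal I(E)$ be the expected number of candidates $x$ with $(x,r(x),\Lambda,D)\in E$. We call $(x,r,\Lambda)$ a *configuration*, and attach to it
$$\psi=\nabla\Phi(r),\quad H=\nabla^2\Phi(r),\quad T=|\Lambda\psi|^2,\quad z=\Lambda\psi/\sqrt T,\quad P=I-zz^\top,$$
$$A=\frac{z^\top\Lambda^{-1}1_n}{\sqrt n},\quad B=\frac{z^\top\xi}{\sqrt n},\quad a=bAe_1+\frac{Bx}\rho,\quad\Omega=(I+xx^\top)^{-1}.$$

**Lemma 1.** *Let $\tilde G$ be a standard normal $n\times q$ matrix, and put*
$$\tilde D=\Lambda P\big(b\Lambda^{-1}1_ne_1^\top+\xi x^\top/\rho+\tilde G\Omega^{1/2}\big),\qquad W=\mathbb E|\det\tilde D^\top H\tilde D|.\tag1$$
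*Under $\mathcal I$, the configuration has density*
$$(2\pi)^{-(n+q)/2}\rho^{1-n}\Big(\prod_i\lambda_i^{-1}e^{-\xi_i^2/2}\Big)\,T^{-q/2}e^{-na^\top\Omega^{-1}a/2}\,W\tag2$$
*on $\{\psi\neq0\}$, with respect to $dx\,dr$ and the law of $\Lambda$. Given the configuration, $D$ has the law of $\tilde D$ reweighted by $|\det\tilde D^\top H\tilde D|/W$. For fixed $(r,\Lambda)$, the density (2) is proportional to*
$$\rho^{1-n}e^{-|P\xi|^2/2}\,W.\tag3$$

The Hessian of the criterion enters only through $W$, about which we need three facts.

**Lemma 2.**

*(a) There is $h(r)\ge0$ such that $n^{-Cp}h(r)\le W\le n^{Cp}h(r)$ whenever $x\in\mathcal W$, $|r|\le n^2$ and all $\lambda_i\in[1/n,n]$.*

*(b) Given $(x_1,r,\Lambda)$, the density of $u$ under $\mathcal I$ is proportional to*
$$(1-|u|^2)^{(n-d-1)/2}\,e^{|P\xi^\circ|^2|u|^2/2}\,\mathbb E|Q(|u|)|,$$
*where $Q$ is a random polynomial of degree at most two whose law does not depend on $u$.*

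*(c) If an event $F$ depends on $\tilde G$ only through two fixed linear combinations of its rows, then for every $t>1$,*
$$\mathbb E\big[|\det\tilde D^\top H\tilde D|\,;F\big]\le C_t\,W\,\mathbb P(F)^{1-1/t}.$$

*Proof of Lemmas 1 and 2.* See Appendix A. ∎

### 4.3 Two constraints on the gradient

Given $\eta_n\to0$, call a configuration *typical* if:

- $|x-x^*|\le\eta_n$ and all $\lambda_i\in[1/n,n]$;
- the empirical law of $(\lambda_i,1/\lambda_i,\xi_i)$ is within Wasserstein-2 distance $\eta_n$ of the law of $(\lambda,1/\lambda,Z)$.

For given $\delta_n\to0$ and $C_0\ge1$, let
$$\mathcal R_n=\{x:|x_1-x_1^*|\le\delta_n,\ |u|^2\le C_0p/n\}.$$
Along the actual track records, $\xi=(y+Gx)/\rho$, and $\|[y,G]\|=O_P(\sqrt n)$. Assumption 1 and the law of large numbers therefore give a sequence $\eta_n$ for which, with probability tending to one, $(x,r(x),\Lambda)$ is typical for all $x\in\mathcal R_n$. We fix this sequence, which does not depend on the criterion.

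A set $E$ is *negligible* if $\mathcal I(E\cap\text{typical})\le e^{-cn}\mathcal I(\mathcal W)$ for all large $n$, uniformly in $\Phi$. For a function $f(\lambda,e)$, put
$$\ell(f)=n^{-1/2}\sum_iz_if(\lambda_i,\lambda_i\xi_i).$$
Thus $A=\ell(1/\lambda)$ and $B=\ell(e/\lambda)$. We identify $f$ with the random variable $f(\lambda,\varepsilon)$. If $f$ is continuous and $|f|\le C(1+(1+|e|)/\lambda)$, then $|\ell(f)|\le\|f\|+o(1)$ on typical configurations.

**Lemma 3.** *For each $\delta>0$, the following sets are negligible:*

*(a) $\{|B(A+sB)|>\delta\}$;*

*(b) $\{|B|\ge\delta,\ |\ell(f)|>\delta\}$, where $f$ is a fixed continuous function with compact support in $(0,\infty)\times\mathbb R$ and $\mathbb E[\lambda f\mid\varepsilon]=0$.*

*Proof.* See Appendix B. ∎

Part (a) is the first-order condition along the frontier. Part (b) says that the gradient carries no more information about the volatilities than the track record does.

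### 4.4 How close a candidate can be

Put $k_*=\lambda\psi_*(e)$ and $k_0=(e-s/K_0)/\lambda$. Since $\mathbb E\varepsilon\psi_*(\varepsilon)=1$ and $\mathbb E\psi_*(\varepsilon)=-s$,
$$\|k_*\|^2=V,\qquad\|k_0\|^2=\langle k_*,k_0\rangle=V_0,\qquad\langle Z,k_*\rangle=\langle Z,k_0\rangle=1.\tag4$$
Call $k\in L^2$ *admissible* if the first two derivatives of $t\mapsto k(\lambda,\lambda t)$ are bounded uniformly in $\lambda$. For example, $k_0$ is admissible. Define
$$\mathbf k=\big(k(\lambda_i,\lambda_i\xi_i^\circ)\big)_{i\le n},\qquad S_k(x)=u-G_v^\top\mathbf k/n,\qquad u_0=S_{k_0}(x^*).$$
Note that $S_k(x^*)$ is linear in $k$.

**Lemma 4.**

*(a) For admissible $k$, we have $n|S_k(x^*)|^2/p\overset P\to\|k\|^2$. Uniformly on $\mathcal R_n$,*
$$S_k(x)=S_k(x^*)+(1-\langle Z,k\rangle)u+o_P(\sqrt{p/n}).$$

*(b) For $\delta,B_0>0$, there is a bounded continuous admissible $k$ with $\|k-k_*\|\le\delta$ and the following property. Outside a negligible set, typical configurations with $|B|\ge B_0$ satisfy*
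$$|\ell(k)-VB|+|\ell(k_0)-V_0B|\le C\delta.\tag5$$

*Proof.* See Appendix C. ∎

**Proposition 1.** *Let $\iota\in\{0,1\}$ and suppose $\bar V=V-\iota V_0>0$. For $0<\theta<\theta'<1$, the probability that some candidate in $\mathcal R_n$ satisfies*
$$n|u-\iota u_0|^2\le\theta\bar Vp$$
*is at most $o(1)+N_n(\theta')^{p/2}$.*

*Proof.* By Appendix A.3 we may assume that all criteria are smooth. Fix $\theta_1\in(\theta,\theta')$ and put $B_0^2=\theta/(eC_0)$. Take $k$ from Lemma 4(b), with $\delta$ small. Constants in $O(\delta)$ below do not depend on $k$.

Write $S=S_k-\iota S_{k_0}$ and $S'=u-\iota S_{k_0}$. By (4) and Lemma 4(a), outside one event of probability $o(1)$, every candidate in question is typical and belongs to
$$E=\big\{n|u|^2\le C_0p,\quad n|S'|^2\le(\theta\bar V+\delta)p,\quad n|S|^2\ge(\bar V-C\delta)p\big\}.$$
The exceptional event does not depend on the criterion. By Markov's inequality and summation over the menu, it suffices to prove
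$$\mathcal I(E\cap\text{typical})\le(\theta')^{p/2}\,\mathcal I(\mathcal W).\tag6$$

**Step 1: the law of $u$.** Condition the restriction of $\mathcal I$ to $\mathcal W$ on $(x_1,r,\Lambda)$. This fixes $z$, $\xi^\circ$, $\mathbf k$ and $\mathbf k_0$. We need only consider fibres containing a typical configuration, and we evaluate $B$ and $\ell$ there. Then $|P\xi^\circ|^2=n(1-B^2)+o(n)$. By Lemma 2(b), on any range $|u|^2=O(p/n)$ the density of $u$ is proportional to
$$e^{-nB^2|u|^2/2+o(p)}\,\mathbb E|Q(|u|)|.$$

Let $\bar B=\max(|B|,B_0)$, and consider the shell with radii between $\sqrt{p/n}/\bar B$ and $(1+1/p)\sqrt{p/n}/\bar B$. Since $Q$ is quadratic, its modulus on $[0,\sqrt{C_0p/n}]$ is at most $Cp^2$ times its average modulus over these radii. The shell lies in $\mathcal W$ and has probability $e^{-o(p)}$ under $\mathcal N(0,I_d/(n\bar B^2))$. The radial Gaussian density varies across it by a bounded factor. Bounding the normalizing constant below by the mass of the shell, we find that the conditional density of $u$ on $\{n|u|^2\le C_0p\}$ is at most
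$$e^{o(p)}\,(n\bar B^2/2\pi)^{d/2}\,e^{-nB^2|u|^2/2}.\tag7$$

If $|B|<B_0$, this ball has conditional mass at most $e^{o(p)}(eC_0B_0^2)^{p/2}=e^{o(p)}\theta^{p/2}$. Negligible sets contribute still less, because $p=o(n)$. We may therefore assume $|B|\ge B_0$ and (5).

**Step 2: a Gaussian model.** Ignore the determinant weight on $D$ for the moment. By (1), $G_v$ has the law of $P(\xi u^\top+G')$, where the rows of $G'$ are iid $\mathcal N(0,I_d-uu^\top)$. Only two linear combinations of these rows enter $E$. Replacing their covariance by $I_d$ therefore costs at most a factor $(1-|u|^2)^{-1}$ in probability. Replacing $\xi$ by $\xi^\circ$ moves $S$ and $S'$ by $o(\sqrt{p/n})$.

In view of (7), consider the model in which $u\sim\mathcal N(0,I_d/(nB^2))$, $G'$ is an independent standard normal matrix, and
$$S_f=(1-\xi^{\circ\top}P\mathbf f/n)\,u-G'^\top P\mathbf f/n,\qquad f\in\{k,k_0\}.$$
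The coefficient of $u$ is $B\ell(f)+O(\delta)$. The $d$ coordinates of $(u,S_k,S_{k_0})$ are iid centred Gaussian triples. For each coordinate and $f,g\in\{k,k_0\}$,
$$n\operatorname{Cov}(S_f,S_g)=\ell(f)\ell(g)+\mathbf f^\top P\mathbf g/n+O(\delta)=\langle f,g\rangle+O(\delta),$$
$$n\operatorname{Cov}(S_f,u)=\ell(f)/B+O(\delta).$$
By (4) and (5), both $n\operatorname{Var}(S)$ and $n\operatorname{Cov}(S,S')$ equal $\bar V+O(\delta)$. Hence
$$S'=\gamma S+\zeta,\qquad\gamma=1+O(\delta),$$
where $\zeta$ is isotropic Gaussian and independent of $S$.

For small $\delta$, the event $E$ implies $|\gamma S+\zeta|^2\le\theta_1|\gamma S|^2$, even allowing for the $o(\sqrt{p/n})$ errors. Then $\zeta$ is nonzero and makes an angle of at most $\arcsin\sqrt{\theta_1}$ with $-S$. This spherical cap has probability at most $\theta_1^{(d-1)/2}$.

**Step 3: restoring the determinant.** Apply Lemma 2(c) for each $u$, then (7), then Jensen's inequality. The conditional mass of $E$ is at most $e^{o(p)}\theta_1^{(1-1/t)p/2}$. Choosing $t$ so that $\theta_1^{1-1/t}<\theta'$ proves (6). ∎

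### 4.5 Proofs of the lower bounds

*Proof of Theorem 1.* Choose $\delta_n\to0$ such that $\mathbb P(|\hat x_1-x_1^*|>\delta_n)\to0$, and take $C_0=V$. Let $\theta<\theta'<e^{-2\kappa}$. Proposition 1 with $\iota=0$ gives
$$\mathbb P(L(\hat w_n)\le\theta V)\le o(1)+N_n(\theta')^{p/2}\to0.\qquad∎$$

Theorem 2 also needs an orthogonality property, in the tradition of Pitman (1939).

**Lemma 5.** *If $\hat w_n$ is equivariant, then $(\hat u-u_0)^\top u_0=o_P(p/n)$ on the event $\{\hat x\in\mathcal R_n\}$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 2.* Take $\delta_n$ and $C_0$ as above. The claimed bound is at most $V$, so we may work on $\{\hat x\in\mathcal R_n\}$. Lemmas 4(a) and 5 give
$$L(\hat w_n)=V_0+n|\hat u-u_0|^2/p+o_P(1).\tag8$$
This suffices if $V=V_0$. Otherwise, Proposition 1 with $\iota=1$ shows that the second term is at least $(V-V_0)e^{-2\kappa}-o_P(1)$. ∎

## 5 Examples

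For comparison, we recall the fixed-$p$ behaviour of Markowitz portfolios built from the sample mean and an affine equivariant scatter estimator. Linearizing the first-order condition gives $n\Delta\Rightarrow(c_1+s^2)\chi^2_{p-2}$, where $c_1$ is the asymptotic variance of a standardized off-diagonal entry of the estimator. Parametric PBR has $c_1=\mathbb E\lambda^4$ when this is finite. The estimator of Tyler (1987) has $c_1=1+2/p$. These facts are not used in our proofs.

### 5.1 Gaussian and Student models

For Gaussian returns, $V=V_0=1+s^2$, which is the constant of parametric PBR.

For multivariate $t$ returns with $\nu>2$ degrees of freedom, $\lambda^{-2}$ given $\varepsilon=e$ has a Gamma law with shape $(\nu+1)/2$ and rate $(\nu-2+e^2)/2$. Therefore
$$\frac1{\tau(e)}=\frac{\nu-1}{\nu-2+e^2}=\frac{\nu-1}{\nu+1}\,\mathbb E[\lambda^{-2}\mid\varepsilon=e],\qquad V=\frac{\nu+1}{\nu-1}V_0.$$
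Theorem 2 becomes
$$L(\hat w_n)\ge\Big(1+\frac{\nu-2}\nu s^2\Big)\Big(1+\frac{2e^{-2\kappa}}{\nu-1}\Big)-o_P(1).$$
Take $\nu=5$ and $s=0$. Parametric PBR has constant $3$, and no menu of subexponential complexity gets below $3/2$. The constant of Tyler's portfolio tends to $1$.

### 5.2 Two-regime model

Let the volatility be $M$ with probability $\alpha$ and $1$ otherwise. Normalizing it does not change $J$. With $\phi$ the standard normal density,
$$\tau(e)=\frac{(1-\alpha)\phi(e)+\alpha M\phi(e/M)}{(1-\alpha)\phi(e)+\alpha\phi(e/M)/M}.$$
As $M\to\infty$, $\mathbb E[Z^2/\tau(Z)]\to0$ by dominated convergence. Also,
$$\mathbb E\frac{M^2Z^2}{\tau(MZ)}\le\mathbb E\Big[Z^2+\frac{MZ^2\phi(MZ)}{\alpha\phi(Z)}\Big]=1+\frac1{\alpha M^2}.$$
Thus $\limsup J\le\alpha$ and $\liminf V\ge1/\alpha$, while $V_0\le1+s^2$. The ratio $V/V_0$ is therefore unbounded, even among the models covered by Theorem 3.

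## 6 Conclusion

Under Assumptions 1 and 2, the gain available from any performance-based penalty is limited by the expected number of regular stationary points it produces. For volatility bounded away from zero and infinity, we have found the exact tradeoff and a penalty that is nearly optimal at subexponential complexity. At the minimum-variance portfolio of any non-Gaussian model in this class, no equivariant method of exponential complexity matches the limiting constant of Tyler's portfolio. We have not treated $p$ proportional to $n$, or a complexity that counts only local minima.

## Appendix A. The Kac–Rice formula

### A.1 Proof of Lemma 1

Fix $\Lambda$ and write $F(x)=\Phi(r(x))$, so that $\nabla F=D^\top\psi$ and $\nabla^2F=D^\top HD$. Let $f(x,r,D)$ be continuous with compact support in $\{\psi\ne0,\ \det D^\top HD\ne0\}$. For an approximate identity $\chi_t$, a change of variables gives
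$$\sum_{x:\nabla F(x)=0}f(x,r(x),D)=\lim_{t\to0}\int f(x,r(x),D)\,|\det\nabla^2F(x)|\,\chi_t(\nabla F(x))\,dx.$$
The integrals are uniformly bounded, because compactness makes $\nabla F$ injective on balls of a fixed radius about points of the support. We may therefore take expectations before the limit.

The coordinates of $r(x)$ are independent $\mathcal N(bx_1,\rho^2\lambda_i^2)$. Given $r(x)=r$,
$$D\overset d=\Lambda\big(b\Lambda^{-1}1_ne_1^\top+\xi x^\top/\rho+\tilde G\Omega^{1/2}\big),\qquad D^\top\psi\sim\mathcal N(\sqrt{nT}\,a,\ T\Omega).$$
Conditioning further on $D^\top\psi=0$ gives (1). Multiplying the density of $r(x)$ by the density of $D^\top\psi$ at zero and by $W$ gives (2), since $\det\Omega=\rho^{-2}$.

Finally,
$$a^\top\Omega^{-1}a=b^2A^2+(bAx_1+\rho B)^2-B^2.$$
Neither $A$ nor $bAx_1+\rho B=z^\top\Lambda^{-1}r/\sqrt n$ depends on $x$. As $|\xi|^2-nB^2=|P\xi|^2$, this proves (3). ∎

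### A.2 Proof of Lemma 2

(a) Let $h(r)$ be the maximum of $|\det E^\top HE|$ over $n\times q$ matrices $E$ with orthonormal columns in $\psi^\perp$. The columns of $\tilde D$ lie in $\psi^\perp$, so $W\le h(r)\,\mathbb E\|\tilde D\|^{2q}\le n^{Cp}h(r)$.

For the lower bound, note that $g^\top\Lambda P\Lambda g=\min_t|\Lambda(g-t\psi)|^2$. Hence $\Lambda P\Lambda$ dominates $n^{-2}$ times the projection onto $\psi^\perp$. Also $\Omega\succeq\rho^{-2}I$. For a maximizing $E$ we can therefore write
$$\tilde D\overset d=D'+\zeta E/(n\rho\sqrt q),$$
with $\zeta\sim\mathcal N(0,1)$ independent of $D'$. Given $D'$, the determinant is a polynomial in $\zeta$ of degree at most $2q$, and its coefficient of $\zeta^{2q}$ is $\pm h(r)(n^2\rho^2q)^{-q}$. A monic polynomial of degree $m$ has $L^1[-1,1]$ norm at least $2^{1-m}$ (the Korkine–Zolotarev inequality). Thus $W\ge n^{-Cp}h(r)$.

(b) The Gram matrix of $\Omega^{-1/2}e_1$ and $\Omega^{-1/2}x/\rho^2$ has diagonal entries $\rho_1^2$ and $1-\rho^{-2}$, and off-diagonal entry $x_1$. So an orthogonal matrix $O^\top$ sends these vectors to $\rho_1e_1$ and $(x_1e_1+|u|e_2)/\rho_1$. Consequently,
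$$\tilde D\Omega^{-1/2}O\overset d=\Lambda P\big(b\rho_1\Lambda^{-1}1_ne_1^\top+\xi^\circ(x_1e_1+|u|e_2)^\top+\tilde G\big).$$
Only one column depends on $u$, and it is affine in $|u|$. Hence $\rho^2W=\mathbb E|Q(|u|)|$. Substitute this in (3), using $\rho^{-2}=(1-|u|^2)/\rho_1^2$ and $dv=\rho_1^d(1-|u|^2)^{-d/2-1}du$.

(c) Condition on the part of $\tilde G$ orthogonal to the two row combinations, which is independent of $F$. The remaining Gaussian variables enter $\tilde D$ linearly through a matrix of rank at most two. Every minor of $\tilde D$ has degree at most two in them. By the Cauchy–Binet formula, $\det\tilde D^\top H\tilde D$ has degree at most four.

For Gaussian polynomials of bounded degree, the $L^t$ norm is at most $C_t$ times the $L^1$ norm, in any dimension [Janson (1997), Chapter 5]. Hölder's inequality completes the proof. ∎

### A.3 Reduction of convex criteria to smooth ones

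For convex $\Phi$ and large $j$, take the Lipschitz envelope $\inf_{r'}\{\Phi(r')+j|r-r'|\}$, mollify it at scale $j^{-2}$, and add $|r|^2/j$. The result $\Phi_j$ is smooth and strongly convex. It has exactly one stationary point on $\mathcal A$. This point is almost surely regular, since $\mathcal A$ almost surely misses the unique zero of $\nabla\Phi_j$.

The envelopes increase to $\Phi$, and the other two modifications vanish locally uniformly. Thus $\Phi_j$ epi-converges to $\Phi$ on $\mathcal A$. Minimizers of epi-convergent convex functions converge when the limit has a unique minimizer [Rockafellar and Wets (1998), Section 7.E].

Since the menu is finite, we can choose $j=j_n$ so that, with probability tending to one, every candidate of a convex criterion moves by at most $1/n$ in the coordinates $x$. The complexity does not increase. Proposition 1 for the smoothed menu, with slightly larger $\delta_n$, $C_0$ and $\theta$, gives the result for the original menu.

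## Appendix B. Proof of Lemma 3

Typical configurations have $|r|\le n^2$ for large $n$, so Lemma 2(a) applies. By Assumption 2, $n^{Cp}=e^{o(n)}$.

(a) Fix $(v,r,\Lambda)$ and let $g(x_1)=(1-n)\log\rho-|P\xi|^2/2$. Then
$$g'=(1-n)\frac{x_1}{\rho^2}+\frac b\rho\,\xi^\top P\Lambda^{-1}1_n+\frac{x_1}{\rho^2}|P\xi|^2.$$
At a typical configuration, $|\xi|^2=n+o(n)$ and $\xi^\top\Lambda^{-1}1_n=o(n)$. Therefore
$$g'=-n(b/\sigma)B(A+sB)+o(n).$$
Moreover $|g''|\le Cn$ within unit distance, because $|\xi|$ and $|\Lambda^{-1}1_n|$ are $O(\sqrt n)$.

Suppose $|B(A+sB)|>\delta$. Then $g$ is larger by at least $cn$ on a nearby interval of length $c$, which we can take inside $\mathcal W$. By (3) and Lemma 2(a), the density at the given configuration is at most $e^{-cn+o(n)}$ times its integral over the values of $x_1$ in $\mathcal W$. Integrating over such configurations proves (a).

(b) Choose $\alpha\in(0,1)$ with $\sqrt\alpha\sup|f|<\delta/4$. Let $I$ index the $\lceil\alpha n\rceil$ largest values of $|\psi_i|$, and put
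$$M=\min_{i\in I}|\psi_i|,\qquad T_I=\sum_{i\in I}\lambda_i^2\psi_i^2.$$
Both $I$ and $M$ depend only on $r$. On typical configurations, $\sum_I\lambda_i^2\ge|I|^2/\sum_i\lambda_i^{-2}\ge cn$ and $\sum_i\lambda_i^2\le2n$. Hence
$$T_I\ge cnM^2,\qquad T\le CT_I.$$
The indices in $I$ contribute at most $\delta/2$ to $|\ell(f)|$. So $|\ell(f)|>\delta$ forces $M>0$ and
$$\Big|\sum_{i\notin I}\psi_i\lambda_if(\lambda_i,\varepsilon_i)\Big|>cnM,\qquad\varepsilon_i=(r_i-bx_1)/\rho.\tag9$$

Fix $x$, $r$ and $(\lambda_i)_{i\in I}$, and let the other volatilities range over $[1/n,n]$. Let $\Pi$ be the product of their conditional laws given $\varepsilon=\varepsilon_i$ and $\lambda\in[1/n,n]$. For large $n$ this interval contains the $\lambda$-support of $f$. Under $\Pi$, the summands in (9) are thus independent, centred and bounded by $CM$. By Hoeffding's inequality, (9) has $\Pi$-probability at most $2e^{-c_1n}$.

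By (2), the conditional intensity is proportional to $\Pi$ times the weight
$$T^{-q/2}e^{-Y/(2T)}W,\qquad Y=nT\,a^\top\Omega^{-1}a.$$
Here $Y$ depends only on $(x,r)$, because $\sqrt{nT}\,a=b(1_n^\top\psi)e_1+\psi^\top(r-bx_11_n)x/\rho^2$.

By part (a), for any $\delta'>0$ we need only consider fibres containing a typical configuration with $|A+sB|\le\delta'$. At that configuration $|a|\le b\delta'+o(1)$, so $Y\le C\delta'^2nT_I$. Throughout the fibre, $T\ge T_I$. The weight therefore varies by a factor of at most $n^{Cp}e^{C\delta'^2n}$. Choosing $C\delta'^2<c_1/2$ makes the conditional mass of (9) exponentially small. ∎

## Appendix C. Proof of Lemma 4

We use a standard concentration bound.

**Lemma 6.** *Let $(Y_i,\alpha_i)$ be iid, where $|\alpha_i|\le C$ and $Y_i$ has dimension $o(n)$ and sub-Gaussian norm at most $C$. For each $\delta>0$ there are $\eta',c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$,*
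$$\Big\|\frac1n\sum_i\alpha_i'Y_iY_i^\top-\mathbb E\,\alpha_1Y_1Y_1^\top\Big\|\le\delta$$
*for all $\alpha'\in[-C,C]^n$ with $|\alpha'-\alpha|\le\eta'\sqrt n$.*

*Proof.* It suffices to bound the quadratic form on a $1/4$-net of the unit sphere, which has $e^{o(n)}$ points. For $\alpha'=\alpha$, use Bernstein's inequality. At a net point $g$, replacing $\alpha$ by $\alpha'$ changes the form by at most
$$\eta't^2+\frac{2C}n\sum_i(g^\top Y_i)^2\,1\{|g^\top Y_i|>t\}.$$
Choose $t$ large, apply Bernstein's inequality again, and then choose $\eta'$ small. ∎

*Proof of Lemma 4(a).* At $v=0$, the vector $\mathbf k$ is independent of $G_v$. Given $\mathbf k$, $S_k(x^*)$ is therefore $\mathcal N(0,|\mathbf k|^2I_d/n^2)$, which gives the first claim. For the same reason, the derivative of $x_1\mapsto S_k(x_1,0)$ has second moment at most $Cp/n$. Its oscillation over $|x_1-x_1^*|\le\delta_n$ is thus $o_P(\sqrt{p/n})$.

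Next, $\xi^\circ(x)=\xi^\circ(x_1,0)+G_vv/\rho_1$. Hence
$$S_k(x)-S_k(x_1,0)=u-\frac1nG_v^\top\operatorname{diag}(\alpha')\,G_v\frac v{\rho_1},$$
where $\alpha_i'$ averages $\partial_tk(\lambda_i,\lambda_it)$ along the corresponding segment. Let $\alpha_i$ be this derivative at $t=\xi_i(x^*)$. Then $|\alpha'-\alpha|=o_P(\sqrt n)$ uniformly on $\mathcal R_n$. The vector $\alpha$ is independent of $G_v$, and $\mathbb E\alpha_i=\langle Z,k\rangle$ by Gaussian integration by parts. Apply Lemma 6, noting that $v/\rho_1=(1+o(1))u$. ∎

*Proof of Lemma 4(b).* Take smooth cutoffs $\chi_1(\lambda)$ and $\chi_2(e)$ with compact support in $(0,\infty)$ and $\mathbb R$ respectively. Put
$$\tau_1(e)=\frac{\mathbb E[\lambda^2\chi_1\mid\varepsilon=e]}{\mathbb E[\chi_1\mid\varepsilon=e]},\qquad k=\chi_1\chi_2\frac{\lambda(e/J-s/K)}{\tau_1(e)},\qquad\bar k=\chi_1\chi_2\frac{e/J-s/K}\lambda.$$
Then $k$ is admissible and $\mathbb E[\lambda(k-\bar k)\mid\varepsilon]=0$. As $\chi_1\uparrow1$, Dini's theorem applied to the numerator and denominator gives $\tau_1\to\tau$ locally uniformly. Choosing first $\chi_2$ and then $\chi_1$, we obtain
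$$\|k-k_*\|\le\delta,\qquad\|\bar k-(e/J-s/K)/\lambda\|\le\delta.$$
By Lemma 3, outside a negligible set, $|B|\ge B_0$ implies $|A+sB|\le\delta$ and $|\ell(k-\bar k)|\le\delta$. In that case
$$\ell(k)=B/J-sA/K+O(\delta)=VB+O(\delta),$$
$$\ell(k_0)=B-sA/K_0=V_0B+O(\delta).\qquad∎$$

## Appendix D. Proof of Lemma 5

Consider the normalized gradient of (WLS),
$$t(x)=\frac1nD^\top\Lambda^{-2}\Big(\frac{r(x)-R1_n}\sigma-\frac s{K_0}1_n\Big)=t(x^*)+\frac{\Gamma_0(x-x^*)}\sigma,\qquad\Gamma_0=\frac{D^\top\Lambda^{-2}D}n.$$
Since $\Lambda^{-1}D=[b\Lambda^{-1}1_n+g_1,\,G_v]$, we have $\Gamma_0=\operatorname{diag}(1+b^2K_0,I_d)+o_P(1)$, and its off-diagonal block is $O_P(\sqrt{p/n})$. The $v$-part of $t(x^*)$ is $-u_0$. Its first coordinate is an iid average with mean $x_1^*/\sigma-bs=0$.

Solving $t(x)=0$ shows that the minimizer of (WLS) has $x_1=x_1^*+o_P(1)$ and $u=u_0+o_P(\sqrt{p/n})$. Its loss therefore tends to $V_0$.

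Now let $t=t(\hat x)$. On $\{\hat x\in\mathcal R_n\}$,
$$t_1=o_P(1),\qquad t_v=\hat u-u_0+o_P(\sqrt{p/n}).$$
Put $m=D^\top\Lambda^{-2}1_n/n$. Then $m_1\overset P\to bK_0$, $|m_v|=O_P(\sqrt{p/n})$, and
$$u_0=-G_v^\top\xi(x^*)/n+(s/K_0)m_v.$$
We show that $t_v$ is nearly orthogonal to each of these two terms.

**First term.** By equivariance, $t_v$ is a function of $(\mathcal A,\Lambda,G_v)$. Given $(\Lambda,G_v)$, the space $\mathcal A$ depends on $y$ and $g_1$ only through their components orthogonal to the columns of $G_v$. Given those components too, $G_v^\top\xi(x^*)\sim\mathcal N(0,G_v^\top G_v)$. Hence
$$t_v^\top G_v^\top\xi(x^*)/n=O_P(|t_v|/\sqrt n)=o_P(p/n).$$

**Second term.** Replacing $D$ by $DO$, with $O$ orthogonal, preserves $\mathcal A$ and sends $(t,m)$ to $(O^\top t,O^\top m)$. Given $\Lambda$, the density of $(y,D)$ is $e^{nbm_1}$ times a function invariant under this action. Write $t=\gamma m+t^\perp$ with $t^\perp\perp m$. It follows that, given $(\Lambda,m)$, the vector $t^\perp$ is spherically symmetric in the $d$-dimensional space $m^\perp$.

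On $\{\hat x\in\mathcal R_n\}$ we have $\gamma=o_P(1)$ and $|t^\perp|\le|t-(t_1/m_1)m|=O_P(\sqrt{p/n})$. Therefore
$$t_v^\top m_v=\gamma|m_v|^2+O_P\big(|t^\perp||m_v|/\sqrt d\big)=o_P(p/n).\qquad∎$$

## Appendix E. Proof of Theorem 3

**The criteria.** Choose a $C^1$ function $\psi_1$ that is piecewise quadratic with finitely many knots and constant outside a bounded interval, such that $k_1=\lambda\psi_1(e)$ is close to $k_*$ in $L^2$. A small affine adjustment ensures $\mathbb E\varepsilon\psi_1(\varepsilon)=1$ and $\mathbb E\psi_1(\varepsilon)=-s$. Take $\iota=0$ for Theorem 1 and $\iota=1$ for Theorem 2. By (4), $V_1=\|k_1-\iota k_0\|^2$ can be made arbitrarily close to $V-\iota V_0$.

Let $\varrho'=\psi_1$, and let $\bar r$ be the average of the $r_i$. For vectors $a_j\in\mathbb R^n$ chosen below, define
$$\Phi_j(r)=\sigma^2\sum_i\varrho\Big(\frac{r_i-R}\sigma\Big)+\frac{Mn}2(\bar r-R)^2+\sigma a_j^\top r,\qquad1\le j\le\lceil e^{\kappa p}\rceil.$$
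Put $F_j(x)=\Phi_j(r(x))/n$.

**Complexity.** Write $D_i^\top$ for the rows of $D$ and $\bar D$ for the average of the $D_i$. All the $F_j$ have the same Hessian,
$$\frac1n\sum_i\psi_1'\Big(\frac{r_i(x)-R}\sigma\Big)D_iD_i^\top+M\bar D\bar D^\top.$$
Integration by parts gives $\mathbb E\lambda^2\psi_1'(\varepsilon)=1$. So at $x^*$ the first term has expectation $\operatorname{diag}(h_0,I_d)$, for a constant $h_0$. Choose $M\ge0$ so that $\Gamma=\operatorname{diag}(h_0+Mb^2,I_d)\succeq I$.

Since $\lambda$ is bounded, Lemma 6 applies to the $D_i$, and $\bar D$ concentrates exponentially at $be_1$. With probability at least $1-e^{-cn}$, the Hessian is thus within any prescribed distance of $\Gamma$ on a sufficiently small fixed ball about $x^*$. For small $\eta$, each criterion then has at most one candidate in $\mathcal W$.

On the exceptional event we use a deterministic bound. The map $\nabla F_j$ is polynomial of degree at most two on each cell of an arrangement of $O(n)$ hyperplanes. By Bézout's theorem it has at most $(Cn)^p$ nondegenerate zeros. Hence, for every choice of the $a_j$,
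$$N_n\le\lceil e^{\kappa p}\rceil\big(1+(Cn)^pe^{-cn}\big)\le e^{\kappa p+o(p)}.$$

**Location of the candidates.** With $\varepsilon_i=\lambda_i\xi_i(x^*)$,
$$\nabla F_j(x^*)=\frac\sigma n\sum_i\psi_1(\varepsilon_i)D_i+\frac\sigma nD^\top a_j+O_P(n^{-1/2}),$$
where the remainder does not depend on $j$. The first coordinate of $\psi_1(\varepsilon_i)D_i$ has mean $-bs+x_1^*/\sigma=0$ and finite variance.

Suppose $D^\top a_j/n$ is $O(\sqrt{p/n})$, with first coordinate $o(\sqrt{p/n})$. The Hessian is $\Gamma+o_P(1)$ on shrinking balls about $x^*$. So $F_j$ has a local minimizer with $x_1-x_1^*=o_P(\sqrt{p/n})$ and
$$u-\iota u_0=S-(D^\top a_j)_v/n+o_P(\sqrt{p/n}).$$
Here $S=-G_v^\top(\mathbf k_1-\iota\mathbf k_0)/n$ is evaluated at $x^*$, and $n|S|^2/p\overset P\to V_1$.

This minimizer has a nonsingular Hessian. We check that it also has $\nabla\Phi_j\ne0$, almost surely. If $\nabla\Phi_j(r)=0$ and $\operatorname{rank}\nabla^2\Phi_j(r)>q$, then $r$ lies in a fixed countable union of $C^1$ manifolds of codimension $q+1$, which $\mathcal A$ almost surely misses. The rank condition holds at the minimizer with probability tending to one, because $\psi_1'$ is nonzero at a positive fraction of its standardized returns. So the minimizer is a candidate.

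**Choice of the $a_j$.** If $\kappa=0$, take $a_1=0$ and $\theta=1$. Otherwise fix $\theta\in(e^{-2\kappa},1)$ and draw the $a_j$ iid from $\mathcal N(0,(1-\theta)V_1I_n)$. Given the data,
$$D^\top a_j/n=\sqrt{(1-\theta)V_1/n}\,(D^\top D/n)^{1/2}\zeta_j,$$
with $\zeta_j$ iid standard normal and $D^\top D/n=\operatorname{diag}(1+b^2,I_d)+o_P(1)$.

Consider the event that $|\zeta_{j,1}|\le1$, that $\big||\zeta_{j,v}|^2-p\big|\le p^{2/3}$, and that $\zeta_{j,v}$ is within angle $\arcsin\sqrt\theta$ of $S$. It has probability $\theta^{p/2}e^{-o(p)}$. Since $\theta>e^{-2\kappa}$, it occurs for some $j$ with probability tending to one. For that $j$,
$$n|u-\iota u_0|^2/p\le V_1+(1-\theta)V_1-2(1-\theta)V_1+o_P(1)=\theta V_1+o_P(1).\tag{10}$$
By Fubini's theorem, some non-random choice of the $a_j$ has the same property.

**Selection.** For $\iota=0$, select this candidate. Its loss is at most $\theta V_1+o_P(1)$.

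For $\iota=1$, select the candidate with the smallest value of (WLS), breaking ties lexicographically in $r$. This rule is equivariant. By Appendix D, (WLS) equals a constant plus $n(x-x_W)^\top\Gamma_0(x-x_W)$, where $x_W$ is its minimizer. Since $1/\lambda$ is now bounded, $t_1(x^*)=O_P(n^{-1/2})$, and so
$$x_W=x^*+\sigma(0,u_0)+o_P(\sqrt{p/n}).$$
Comparison with the candidate found above shows that the selected one has $x_1\overset P\to x_1^*$ and also satisfies (10). By (8), its loss is at most $V_0+\theta V_1+o_P(1)$.

Taking $\theta$ close to $e^{-2\kappa}$ and $V_1$ close to $V-\iota V_0$ completes the proof. ∎

## References

Asgari, K., A. Montanari and B. Saeed (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

Ban, G.-Y., N. El Karoui and A. E. B. Lim (2018). Machine learning and portfolio optimization. *Management Science* 64.

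Bean, D., P. J. Bickel, N. El Karoui and B. Yu (2013). Optimal M-estimation in high-dimensional regression. *PNAS* 110.

Celentano, M. and A. Montanari (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics* 50.

El Karoui, N., A. E. B. Lim and G.-Y. Vahn (2011). Performance-based regularization in mean-CVaR portfolio optimization. arXiv:1111.2091.

Feng, O. Y., Y.-C. Kao, M. Xu and R. J. Samworth (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Goldstein, L. and G. Reinert (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability* 7.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lam, H. (2021). On the impossibility of statistically improving empirical optimization: a second-order stochastic dominance perspective. arXiv:2105.13419.

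Maillard, A., G. Ben Arous and G. Biroli (2020). Landscape complexity for the empirical risk of generalized linear models. arXiv:1912.02143.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30.

Rockafellar, R. T. and R. J.-B. Wets (1998). *Variational Analysis*. Springer.

Shannon, C. E. (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record* 7.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics* 15.

Zhou, K. and M. Yuan (2026). Efficient and adaptive estimation of portfolio weights with spectral risk measures. arXiv:2609.31994.
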